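# Sharp limits on the gain from accounting for the nature of missing values in peptide-level imputation

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Several imputation methods for proteomics data distinguish values missing completely at random (MCAR) from left-censored values (MNAR). Benchmarks show gains over methods that treat everything as MCAR, but they cannot tell how much room is left.

**Results:** We consider independent Gaussian peptides, each measured in $J\ge2$ exchangeable replicates that share an arbitrary nondecreasing detection curve. Peptides with at least one observed value are imputed. We first give a non-asymptotic bound on the squared error that any algorithm can save over the ideal MCAR-devoted one. We then let the ratio of between-peptide to within-peptide variance grow, with the overall missing rate bounded away from 0 and 1. In this limit we find the exact largest factor by which the mean square error can be divided, for every $J$ and every MCAR proportion $\alpha<1$. For $\alpha=0$ it is about 7.7 with duplicates, and for large $J$ it is asymptotic to $\frac23(1-\alpha)\log J$. A hard detection limit attains it, with an explicit hybrid rule that uses the model parameters.

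## 1 Introduction

Label-free mass spectrometry loses some peptide intensities by chance and others because they are too low to detect. Lazar *et al.* (2016) showed empirically that the best choice of imputation method depends on the balance between these causes. Giai Gianetto *et al.* (2020) proposed to estimate the nature of each missing value and to combine MCAR-devoted and MNAR-devoted algorithms accordingly. For peptides with at least one observed replicate, their Figure 9 displays the ratio between the mean square error (MSE) of this strategy and that of the underlying MCAR-devoted algorithm. This article asks how small such a ratio can be, over all algorithms and all shapes of left-censorship.

Later work has refined both the detection model (Li and Smyth, 2023) and the algorithms (Hediyeh-Zadeh *et al.*, 2023; Etourneau *et al.*, 2025). The closest theoretical results concern specific mechanisms. Le Morvan *et al.* (2020) compute the Bayes predictor under a Gaussian-shaped masking curve, and Bertsimas *et al.* (2021) compare mean imputation with the Bayes rule for a single censored feature. Minimax bounds over large MNAR classes exist for the estimation of population parameters (Ma *et al.*, 2024; Verchand *et al.*, 2026). We know of no earlier sharp bound on the gain in imputation accuracy over all monotone detection curves.

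Sec. 2 sets out the model, and Sec. 3 states the bounds. Sec. 4 gives an example and an algorithm that attain them. It also shows that, on this example, ending an accurate imputation with an MCAR-type linear regression forfeits the whole gain. Proofs are in the Supplementary Materials.

## 2 Notations and assumptions

### 2.1 Notations

The log-intensities form a matrix $(X_{ij})$ with $n$ peptides as rows and $J\ge2$ replicates as columns. A missing value is *imputable* if its row contains an observed value. As in Assumption 1 of Giai Gianetto *et al.* (2020), only these values are imputed.

Let $D=D_{mcar}+D_{mnar}$ be the expected number of imputable values per row, split by nature, and let $\pi_{mcar}=D_{mcar}/D$. An *algorithm* $A$ is any function of the incomplete matrix. It may be randomized, and it may know all the model parameters, including the detection curve. Its errors per row and per missing value are

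$$R(A)=\frac1n\,\mathbb E\sum_{(i,j)\text{ imputable}}(A_{ij}-X_{ij})^2,\qquad \mathrm{MSE}(A)=\frac{R(A)}{D}.$$

We write $\varphi$ and $\Phi$ for the standard Gaussian density and cdf, and $\bar\Phi=1-\Phi$. The variables $Z,Z_1,Z_2,\dots$ are independent standard Gaussians, and $\bar Z_k$ is the average of $Z_1,\dots,Z_k$.

The function $\lambda_*=\varphi/\bar\Phi$ is a convex bijection from $\mathbb R$ onto $(0,\infty)$ with $0<\lambda_*'<1$ (Sampford, 1953). Hence $v_*=1-\lambda_*'$ is positive and nonincreasing.

### 2.2 Assumptions

All results are stated under the following two assumptions.

**Assumption 1** (Gaussian replicates)**.** *$X_{ij}=\mu_i+\sigma Z_{ij}$, where the $\mu_i\sim\mathcal N(m,\delta^2)$ and the $Z_{ij}\sim\mathcal N(0,1)$ are all independent.*

**Assumption 2** (Two natures of missing values)**.** *Given the intensities, the entries are treated independently. Each is lost as an MCAR value with probability $\varepsilon\in[0,1)$. An entry that is not lost in this way is observed with probability $w_0(X_{ij})$, and is an MNAR value otherwise. The detection curve $w_0:\mathbb R\to[0,1]$ is nondecreasing and not identically zero, and $D>0$.*

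Consider a row with $k$ observed values, whose average is $\bar x$. The *ideal MCAR-devoted algorithm* $A_0$ imputes the Gaussian conditional mean

$$m+\beta_k(\bar x-m),\qquad \beta_k=\frac{k\delta^2}{k\delta^2+\sigma^2}.$$

It is optimal when all missing values are MCAR. When $\delta/\sigma$ is large, it is close to the row mean.

## 3 Bounding the gain of any imputation algorithm

### 3.1 The hard detection limit as a reference

The constants come from a *reference experiment*. In it $\sigma=1$, an entry is observed exactly when it is positive, and $\mu$ is integrated against Lebesgue measure. For $1\le k<J$, set $\ell=J-k$ and $r_k=1/k+1/\ell$. Leaving the dependence on $k$ implicit, define

$$p_*(x)=\mathbb P\big(x+Z_j-\bar Z_k>0\ \ \forall j\le k\big),\qquad Q_*(x)=\mathbb E\,\bar\Phi\big(x+Z/\sqrt k\big)^{\ell},\qquad h_*=-\frac{Q_*'}{Q_*},$$

and

$$D_J=J\,\mathbb E\max_{j\le J}Z_j,\qquad F_J=\sum_{k=1}^{J-1}\binom Jk\ell r_k^2\int p_*Q_*h_*^2,$$

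$$B_J=\sum_{k=1}^{J-1}\binom Jk\left[(\ell-1)\int\Phi^k\bar\Phi^\ell v_*+\ell\int p_*Q_*\,(r_k-r_k^2h_*')\right].$$

In the reference experiment, $D_J$ counts the imputable values, $B_J$ is the smallest possible error, and $B_J+F_J$ is the error of the row mean. We put $\gamma_J=F_J/D_J$ and $b_J=B_J/D_J$.

**Proposition 1.** *For duplicates,*

$$\gamma_2=2\int_0^\infty e^{-x^2/2}\lambda_*(x)\,dx,\qquad b_2=4-\gamma_2 .$$

*As $J\to\infty$, $\ \gamma_J=\frac23\log J-\frac13\log\log J+O(1)$ and $b_J\to1$.*

*Proof.* See Supplementary Sec. 3.1.

### 3.2 A non-asymptotic bound

**Theorem 1.** *For all values of the parameters, all detection curves and all algorithms $A$,*

$$R(A)\ \ge\ R(A_0)-\Big(1+\frac{\sigma^2}{\delta^2}\Big)\frac{\varphi(0)\,F_J\,\sigma^3}{\delta}.$$

*For each $J$, the constant $F_J$ cannot be replaced by a smaller one.*

*Proof.* See Supplementary Sec. 3.2.

Thus, for fixed $J$, if a fixed fraction of the entries is imputable, no algorithm can lower the MSE by more than $O(\sigma^3/\delta)$. Large gains per value require the imputable values to be few.

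### 3.3 The exact limit at a given proportion of MCAR values

**Theorem 2.** *Fix $J\ge2$, $\alpha\in[0,1)$ and $\eta\in(0,\frac12)$. Take suprema over all $n$, all algorithms $A$, and all $(\varepsilon,w_0)$ such that $\pi_{mcar}\ge\alpha$ and the probability that an entry is missing (imputable or not) lies in $[\eta,1-\eta]$. As $\delta/\sigma\to\infty$,*

$$\sup\frac{\mathrm{MSE}(A_0)-\mathrm{MSE}(A)}{\sigma^2}\ \longrightarrow\ (1-\alpha)\gamma_J,$$

$$\sup\frac{\mathrm{MSE}(A_0)}{\mathrm{MSE}(A)}\ \longrightarrow\ C_J(\alpha):=1+\frac{(1-\alpha)\gamma_J}{(1-\alpha)b_J+\alpha\frac J{J-1}}.$$

*Proof.* See Supplementary Sec. 3.3.

Numerical quadrature gives $\gamma_2\approx3.48$. Hence $C_2(0)\approx7.7$, $C_2(0.2)\approx4.4$ and $C_2(0.5)\approx2.4$. By Prop. 1, $C_J(\alpha)\sim\frac23(1-\alpha)\log J$ as $J\to\infty$.

The proofs of the two theorems follow three steps.

1. The optimal correction to $A_0$, and the variance that remains, are expressed through the probability $Q$ that the other replicates are missing given the observed ones.
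2. At equal values of $Q$, the hard limit produces the largest correction and the smallest remaining variance.
3. The hard limit also puts the most weight on small values of $Q$, where corrections are large and variances are small.

The hard limit therefore maximizes the avoidable error and minimizes the unavoidable error at the same time. This is what makes the ratio exact.

## 4 Imputation methods on the extremal example

### 4.1 A hybrid strategy attains the bounds

The *extremal example* has $w_0(x)=\mathbb 1_{x>m}$, with $\varepsilon=O(\sigma/\delta)$ chosen so that $\pi_{mcar}=\alpha$. The following rule, denoted $A_1$, uses $m$, $\sigma$ and $\delta$.

**Algorithm 1** (Hybrid rule)**.** For a row with $k$ observed values of average $\bar x$, let $x=(\bar x-m)/\sigma$.

1. If $x>\log(\delta/\sigma)$, treat the missing values as MCAR and impute $\bar x$.
2. Otherwise, treat them as MNAR and impute $\bar x-\sigma r_kh_*(x)$.

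**Proposition 2.** *Fix $J$ and $\alpha\in[0,1)$. The extremal example exists for all large $\delta/\sigma$, and as $\delta/\sigma\to\infty$,*

$$\frac{\mathrm{MSE}(A_1)}{\sigma^2}\to(1-\alpha)b_J+\frac{\alpha J}{J-1},\qquad\frac{\mathrm{MSE}(A_0)}{\sigma^2}\to(1-\alpha)(b_J+\gamma_J)+\frac{\alpha J}{J-1}.$$

*Proof.* See Supplementary Sec. 3.4.

### 4.2 A final linear regression forfeits the gain

The multiple imputation strategy of Giai Gianetto *et al.* (2020) first completes the matrix according to the diagnosed natures. It then imputes each row again with an MCAR-devoted algorithm fitted to the completed matrix. We study a population version in which this last algorithm is a Gaussian conditional mean. Last steps based on neighbouring peptides are not covered.

Let $\tilde X$ be a row completed by some preliminary imputation. For a nonempty set $S$ of columns and $j\notin S$, fit the least-squares affine regression of $\tilde X_j$ on $\tilde X_S$, under the law of the nonempty rows. The algorithm $A_2$ applies this regression to the rows whose observed set is $S$.

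**Proposition 3.** *In the extremal example, let $\delta/\sigma\to\infty$, and suppose that the preliminary imputation has MSE $o(\sigma\delta)$. Then*

$$\mathrm{MSE}(A_2)/\mathrm{MSE}(A_0)\to1,\qquad \mathrm{MSE}(A_2)/\mathrm{MSE}(A_1)\to C_J(\alpha).$$

*This holds even if the preliminary step recovers the true missing values.*

*Proof.* See Supplementary Sec. 3.5.

## 5 Conclusion

For Gaussian replicates with a common monotone detection curve and a wide dynamic range, we have determined the largest benefit of accounting for the nature of missing values. At a fixed number of replicates, the benefit is small when imputable values are abundant. It is largest when censoring is abrupt, and it then grows only logarithmically with the number of replicates. In that case a simple hybrid rule obtains all of it.

# Supplementary Materials

## 1 Scope of the assumptions

Ass. 1 is the simulation model of Giai Gianetto *et al.* (2020, Sec. 5.1) with one condition and one level of replication. Their between-peptide and technical standard deviations have ratio 10, which motivates the limit $\delta/\sigma\to\infty$. Ass. 2 covers steps, linear ramps, and probit and logistic curves, and it requires no smoothness.

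Nested designs and sample-specific curves are outside the model. So is information borrowed from sibling peptides, as used by Etourneau *et al.* (2025).

## 2 Comparison with the hard detection limit

From now on $m=0$ and $\sigma=1$. Let $g$ be the density of $\mu$, and set

$$w=(1-\varepsilon)w_0,\quad W(\mu)=\mathbb E\,w(\mu+Z),\quad M=1-W,\quad\lambda=-M'/M,\quad v=1-\lambda'.$$

Given $\mu$, a missing value has density $(1-w(x))\varphi(x-\mu)/M(\mu)$. Differentiating $M$ shows that its mean is $\mu-\lambda(\mu)$ and its variance is $v(\mu)$.

Let $B=\inf_AR(A)$ and $F=R(A_0)-B$. Rows are independent, so $B$ is attained by the conditional mean given the incomplete row. Put

$$d(u)=J(1-u)\big(1-(1-u)^{J-1}\big)\ \ge\ Ju(1-u).$$

Revealing $\mu$ can only lower the optimal error, so

$$D=\mathbb E\,d(W(\mu)),\qquad B\ge\mathbb E\big[d(W(\mu))\,v(\mu)\big].\tag{1}$$

If $w$ is constant, then $F=0$ and all bounds on the gain are trivial. We assume otherwise, so that $0<W<1$ and $W'>0$. Let $z=\Phi^{-1}\circ W$.

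Fix $k$, and write $\beta=\beta_k$, $s^2=\beta/k$ and $r=s^2+1/\ell\le r_k$. Let $g_k$ and $\varphi_s$ be the densities of $\mathcal N(0,\beta\delta^2)$ and $\mathcal N(0,s^2)$. Define

$$p(x)=\mathbb E\prod_{j\le k}w(x+Z_j-\bar Z_k),\qquad Q(y)=\mathbb E\,M(y+sZ)^\ell,\qquad h=-Q'/Q>0.$$

### 2.1 Exact expressions for the errors

The first lemma is a computation in the manner of Tweedie's formula (Efron, 2011).

**Lemma 1.**

$$F=\sum_{k=1}^{J-1}\binom Jk\ell r^2\int g_k(y)\,p(y/\beta)\,Q(y)\,h(y)^2\,dy,\tag{2}$$

$$B=\sum_{k=1}^{J-1}\binom Jk\left[(\ell-1)\int gW^kM^\ell v+\ell\int g_k(y)\,p(y/\beta)\,Q(y)\big(r-r^2h'(y)\big)\,dy\right].\tag{3}$$

*Proof.* Let $Y$ be $\beta$ times the average of the first $k$ entries. The pair $(\mu,Y)$ has density $g_k(y)\varphi_s(\mu-y)$. The deviations of these $k$ entries from their average are independent of $(\mu,Y)$. Hence, on the event that exactly the first $k$ entries are observed, $Y$ has sub-density $g_k(y)p(y/\beta)Q(y)$.

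Condition on this event and on the observed values. The $\ell$ missing values are exchangeable. Their average $\bar X'$ has density $q(x)\varphi_{\sqrt r}(x-y)/Q(y)$, where

$$q(x)=\mathbb E\prod_{j\le\ell}\big(1-w(x+Z_j-\bar Z_\ell)\big)$$

does not depend on $y$. Differentiating $Q=q*\varphi_{\sqrt r}$ shows that $\bar X'$ has mean $y-rh(y)$ and variance $r-r^2h'(y)$. Since $A_0$ imputes $y$, Eq. (2) follows.

The sum of the $\ell$ conditional variances equals $\mathbb E\sum_{j>k}(X_j-\bar X')^2+\ell\,\mathrm{Var}(\bar X')$, all moments being conditional. Given $\mu$ as well, the first term equals $(\ell-1)v(\mu)$. Integrating gives Eq. (3). □

The same computation applies to the reference experiment, with $g=g_k=1$ and $\beta=1$. There the optimal rule is $\bar x-r_kh_*(\bar x)$, its error is $B_J$, and the row mean has error $B_J+F_J$. These errors are finite, because a row with an imputable value satisfies $|\mu|\le\max_j|Z_j|$. Also $h_*'\le1/r_k$, because variances are nonnegative.

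### 2.2 Comparison for one replicate

We use two classical facts.

**Rearrangement.** If $\psi$ is nondecreasing and $\psi(Z)$ is integrable, then

$$\mathbb E\big[w(\mu+Z)\psi(Z)\big]\le\mathbb E\big[\mathbb 1_{z(\mu)+Z>0}\,\psi(Z)\big].\tag{4}$$

Indeed, the two weights have the same expectation, and $\big(\mathbb 1_{z(\mu)+Z>0}-w(\mu+Z)\big)\big(\psi(Z)-\psi(-z(\mu))\big)\ge0$.

**Cut criterion** (Karlin and Novikoff, 1963). Let $f$ and $f_*$ be densities with equal means and finite variances. If $\{f<f_*\}$ is an interval, then $\mathrm{Var}(f)\ge\mathrm{Var}(f_*)$. For finite endpoints $a$ and $b$, this follows from $\int(x-a)(x-b)(f-f_*)\ge0$. In the other cases, equality of masses and means forces $f=f_*$ almost everywhere.

**Lemma 2.** *Let $\zeta=\lambda_*^{-1}\circ\lambda$. Then $0<z'\le1$, $\ \zeta'\le1$ and $v\ge v_*\circ z$.*

*Proof.* Eq. (4) with $\psi(x)=x$ gives $W'\le\varphi(z)$, a form of Gaussian isoperimetry (Bakry and Ledoux, 1996). Hence $z'\le1$. It also gives $\lambda\le\lambda_*(z)$, that is, $\zeta\le z$.

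Fix $\mu$. The densities $f(x)\propto(1-w(\mu+x))\varphi(x)$ and $f_*(x)\propto\mathbb 1_{x\le-\zeta(\mu)}\varphi(x)$ both have mean $-\lambda(\mu)$. Since $w$ is monotone, $\{f<f_*\}$ is an interval. The cut criterion gives

$$v\ge v_*(\zeta)\ge v_*(z).$$

The first inequality reads $\lambda'\le\lambda_*'(\zeta)$. Since $\lambda'=\lambda_*'(\zeta)\,\zeta'$, we obtain $\zeta'\le1$. □

### 2.3 Comparison for the missing replicates

When $\beta=1$, let $f_y(\xi)\propto e^{-k\xi^2/2}M(y+\xi)^\ell$. Under $f_y$, the variable $y+\xi$ follows an exponential family with natural parameter $ky$ and log-partition function $ky^2/2+\log Q(y)$, up to a constant. The first three cumulants of $f_y$ are therefore

$$-\frac{h(y)}k,\qquad\frac1k-\frac{h'(y)}{k^2},\qquad-\frac{h''(y)}{k^3}.\tag{5}$$

We write $f_{*,x}$ for the corresponding density in the reference experiment.

**Lemma 3.** *The function $h_*$ is a convex increasing bijection from $\mathbb R$ onto $(0,\infty)$.*

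*Proof.* We use a standard skewness argument. Write $f_{*,x}=e^{-U}$, and let $c$ be its mean. The function $U''(\xi)=k+\ell\lambda_*'(x+\xi)$ is nondecreasing. So $t\mapsto U(c+t)-U(c-t)$ is convex on $[0,\infty)$ and vanishes at 0. Consequently $\Delta(t)=f_{*,x}(c+t)-f_{*,x}(c-t)$ changes sign at most once, from $+$ to $-$.

Since $\int_0^\infty t\Delta=0$, either $\Delta=0$ or there is a crossing point $t_0$. In the latter case,

$$\int_0^\infty t^3\Delta=\int_0^\infty t(t^2-t_0^2)\Delta\le0.$$

By (5), $h_*''\ge0$. Finally, $h_*$ is positive and tends to 0 at $-\infty$. A convex function with these properties is strictly increasing and unbounded. □

**Lemma 4.** *If $Q(y)=Q_*(x)$, then*

$$\text{(a)}\ \ \sqrt\beta\,h(y)\le h_*(x),\qquad\text{(b)}\ \ \beta\,h'(y)\le h_*'(x).$$

Part (a) is an instance of the preservation of the dispersive order under log-concave convolution (Lewis and Thompson, 1981). We include a proof.

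*Proof.* The curve $\tilde w(t)=\mathbb E\,w(\sqrt\beta\,t+\sqrt{1-\beta}\,Z)$ is nondecreasing and nonconstant. Its function $Q$, computed with $\beta=1$, is $t\mapsto Q(\sqrt\beta\,t)$. It is therefore enough to treat $\beta=1$.

(a) Let $V$ have survival function $\bar\Phi^\ell$. Let $T=z^{-1}$, extended by $-\infty$ below the range of $z$ and by $+\infty$ above it. Then $\mathbb P(T(V)>\mu)=M(\mu)^\ell$. Set

$$a(t)=\Phi\big(\sqrt k\,(T(t)-y)\big),\qquad a_*(t)=\Phi\big(\sqrt k\,(t-x)\big).$$

We have $\mathbb E\,a(V)=Q(y)=Q_*(x)=\mathbb E\,a_*(V)$. By Lemma 2, $T(t)-t$ is nondecreasing. Hence $a-a_*$ either vanishes almost everywhere or changes sign once, from $-$ to $+$. Since it has mean zero, centring $V$ at the crossing point gives

$$\mathbb E\big[(V-x)(a-a_*)(V)\big]\ge0.$$

The function $I=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$, with $I'=-\Phi^{-1}$. Therefore

$$-Q'(y)=\sqrt k\,\mathbb E\,I(a(V))\le\sqrt k\,\mathbb E\,I(a_*(V))-k\,\mathbb E\big[(V-x)(a-a_*)(V)\big]\le-Q_*'(x).$$

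Dividing by $Q(y)=Q_*(x)$ proves (a).

(b) By (a) and Lemma 3, there is $x_1\le x$ with $h_*(x_1)=h(y)$. By (5), $f_y$ and $f_{*,x_1}$ have the same mean. Moreover,

$$\frac d{d\xi}\log\frac{f_y(\xi)}{f_{*,x_1}(\xi)}=\ell\big[\lambda_*(x_1+\xi)-\lambda_*(\zeta(y+\xi))\big].$$

This has the sign of $x_1+\xi-\zeta(y+\xi)$, which is nondecreasing in $\xi$ by Lemma 2. So $\{f_y<f_{*,x_1}\}$ is an interval. The cut criterion and (5) give $h'(y)\le h_*'(x_1)$. By convexity, $h_*'(x_1)\le h_*'(x)$. □

### 2.4 Comparison for the observed replicates

Let $\nu(d\mu)=-(M^\ell)'(\mu)\,d\mu$ and $\nu_*(dt)=-(\bar\Phi^\ell)'(t)\,dt$. The image of $\nu$ under $z$ is the restriction of the probability measure $\nu_*$ to the range of $z$. Also $-Q'=\nu*\varphi_s$.

Define two atomless measures on $(0,1)$:

- $\Lambda$ is the image of $g_k(y)p(y/\beta)(-Q'(y))\,dy$ under $Q$;
- $\Lambda_*$ is the image of $p_*(x)(-Q_*'(x))\,dx$ under $Q_*$.

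Let $L$ and $L_*$ be their distribution functions. The two factorizations of the density of $(\mu,Y)$ give, for any bounded $\chi$,

$$\int g_k(y)\,\chi(y/\beta)\,(-Q'(y))\,dy=\int g(\mu)\,\mathbb E\,\chi(\mu+\bar Z_k)\,\nu(d\mu).\tag{6}$$

In particular $L(1)=\int gW^k\,d\nu$. Likewise $L_*(1)=\int\Phi^k\,d\nu_*$.

**Lemma 5.** *For $u\in(0,1)$, let $\theta=p_*(Q_*^{-1}(u))$ and $e(t)=\mathbb E\big(p_*(t+\bar Z_k)-\theta\big)_+$. Then*

$$L(u)\le\theta\int_{\{Q\le u\}}g_k\,(-Q')+\int g\,(e\circ z)\,d\nu,\qquad L_*(u)=\theta u+\int e\,d\nu_*.\tag{7}$$

*Consequently $L(u)\le\dfrac{\varphi(0)}{\delta\sqrt\beta}\,L_*(u)$.*

*Proof.* The first step is an elementary case of Gaussian rearrangement for several sets (compare Neeman, 2014). Fix $\mu$. Since $p$ is nondecreasing, so is $\psi(t)=\mathbb 1_{p(\mu+t)>\theta}$. Apply (4) successively in $Z_1,\dots,Z_k$:

$$\begin{aligned}\mathbb E\big(p(\mu+\bar Z_k)-\theta\big)_+&=\mathbb E\Big[\Big(\prod_{j\le k}w(\mu+Z_j)-\theta\Big)\psi(\bar Z_k)\Big]\\&\le\mathbb E\Big[\Big(\prod_{j\le k}\mathbb 1_{z(\mu)+Z_j>0}-\theta\Big)\psi(\bar Z_k)\Big]\\&=\mathbb E\big[\big(p_*(z(\mu)+\bar Z_k)-\theta\big)\psi(\bar Z_k)\big]\ \le\ e(z(\mu)).\end{aligned}$$

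Together with $p\le\theta+(p-\theta)_+$ and (6), this gives the inequality in (7).

Since $p_*$ is nondecreasing, $(p_*-\theta)\mathbb 1_{Q_*\le u}=(p_*-\theta)_+$. Integrating against $-Q_*'$ gives the equality in (7).

The last claim follows from $\int_{\{Q\le u\}}(-Q')\le u$, from $\int(e\circ z)\,d\nu\le\int e\,d\nu_*$, and from $g,g_k\le\varphi(0)/(\delta\sqrt\beta)$. □

## 3 Proofs of the article statements

### 3.1 Proof of Proposition 1

Let $Z_{\max}=\max_{j\le J}Z_j$. Since $d(\Phi(\mu))=J\,\mathbb P(Z_1\le-\mu<Z_{\max})$,

$$\int d(\Phi(\mu))\,d\mu=D_J,\qquad\int\mu^2\,d(\Phi(\mu))\,d\mu=\frac J3\,\mathbb EZ_{\max}^3.\tag{8}$$

**Duplicates.** Here $p_*=\mathbb 1_{(0,\infty)}$, $Q_*(x)=\bar\Phi(x/\sqrt2)$ and $r_1=2$. So $F_2=4\sqrt2\int_0^\infty\varphi\lambda_*$ and $D_2=2/\sqrt\pi$. Exactly one entry is observed when $\mu$ lies in an interval of length $|Z_1-Z_2|$. Hence $B_2+F_2=\mathbb E|Z_1-Z_2|^3=4D_2$.

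**Limit of $b_J$.** The analogue of (1) gives $B_J\ge D_J-J\int\bar\Phi\lambda_*'=D_J-O(J)$.

For the upper bound, concavity gives $I(u)\ge u(1-u)/2$. So the rows with $k$ observed values contribute

$$D_{J,k}=\ell\binom Jk\int_0^1\frac{u^k(1-u)^\ell}{I(u)}\,du\le\frac{2J}k$$

to $D_J$. Since $v_*\le1$ and $h_*'\ge0$, they contribute at most $(1+1/k)D_{J,k}$ to $B_J$. Thus $B_J\le D_J+O(J)$. As $D_J/J\to\infty$, we get $b_J\to1$.

**Growth of $\gamma_J$.** Given $\mu$, observed and missing values have variances at most 1, and their means differ by $\varphi(\mu)/(\Phi(\mu)\bar\Phi(\mu))$. The square of this difference is $\mu^2+O(1)$, uniformly on $\mathbb R$. By (8),

$$b_J+\gamma_J=\frac{\mathbb EZ_{\max}^3}{3\,\mathbb EZ_{\max}}+O(1).$$

Let $c_J=(2\log J-\log\log J)^{1/2}$. By moment convergence of normalized Gaussian maxima (Pickands, 1968), $c_J(Z_{\max}-c_J)$ is bounded in $L^3$. The right-hand side is therefore $c_J^2/3+O(1)$. □

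### 3.2 Proof of Theorem 1

By Lemma 3, $H=h_*\circ Q_*^{-1}$ is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. Since $Qh=-Q'$, Lemma 4(a) gives

$$\int g_k(y)\,p(y/\beta)\,Qh^2\,dy\le\frac1{\sqrt\beta}\int H\,d\Lambda=\frac1{\sqrt\beta}\int_0^\infty L\big(H^{-1}(c)\big)\,dc.\tag{9}$$

In the reference experiment, $\int_0^\infty L_*(H^{-1}(c))\,dc=\int p_*Q_*h_*^2$. By Lemma 5, the quantity in (9) is thus at most

$$\frac{\varphi(0)}{\delta\beta}\int p_*Q_*h_*^2 .$$

Insert this in (2), and use $r\le r_k$ and $1/\beta\le1+\delta^{-2}$. This gives

$$F\le(1+\delta^{-2})\,\varphi(0)F_J/\delta .$$

Optimality of $F_J$ follows from Eq. (11) below with $\varepsilon=0$. □

### 3.3 Proof of Theorem 2

Consider a sequence of models with $\delta\to\infty$. Call it *localized at* $t=t_\delta$ if $t=O(\delta)$ and

$$\lim_{\rho\to\infty}\limsup_{\delta\to\infty}\big[W(t-\rho)+M(t+\rho)\big]=0 .$$

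**Lemma 6.** *For a sequence localized at $t$,*

$$\limsup\frac F{g(t)}\le F_J,\qquad\liminf\frac B{g(t)}\ge B_J,\qquad\liminf\frac D{g(t)}\ge D_J .$$

*Proof.* We have $\beta\to1$ and $r\to r_k$. Since $t=O(\delta)$, the functions $g/g(t)$ and $g_k/g(t)$ are uniformly bounded. They tend to 1 uniformly on $[t-\rho,t+\rho]$ for each $\rho$.

The measures $\nu$ and $\nu*\varphi_s$ have mass at most 1. By localization, the upper limit of their mass outside $[t-\rho,t+\rho]$ tends to 0 as $\rho\to\infty$. Moreover, the range of $z$ eventually contains any given compact set. So (7) and the formula for $L(1)$ give

$$\limsup\frac{L(u)}{g(t)}\le L_*(u)\quad(0<u<1),\qquad\frac{L(1)}{g(t)}\to L_*(1).\tag{10}$$

**Bound on $F$.** By Lemma 5, $L/g(t)$ is dominated by a constant multiple of $L_*$. Apply the reverse Fatou lemma to (9), and sum over $k$.

**Bound on $D$.** Let $\chi\ge0$ be continuous. Since $0<z'\le1$,

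$$\int g\,(\chi\circ z)\ge(1-o(1))\,g(t)\int_{z(t-\rho)}^{z(t+\rho)}\chi .$$

Letting $\rho\to\infty$ gives $\liminf g(t)^{-1}\int g\,(\chi\circ z)\ge\int\chi$. Take $\chi=d\circ\Phi$ and use (8).

**Bound on $B$.** For the first integral in (3), use $v\ge v_*\circ z$ and take $\chi=\Phi^k\bar\Phi^\ell v_*$ above.

For the second integral, define

$$\Psi_\beta(u)=\frac{\sqrt\beta\,\big(r-r^2h_*'(x)/\beta\big)_+}{h_*(x)},\qquad x=Q_*^{-1}(u).$$

This function is nondecreasing in $u$ by Lemma 3. It converges pointwise to $\Psi_1$, and $\int\Psi_1\,d\Lambda_*=\int p_*Q_*(r_k-r_k^2h_*')$.

Since $r-r^2h'\ge0$ and $Q=-Q'/h$, Lemma 4 shows that the second integral in (3) is at least

$$\int\Psi_\beta\,d\Lambda=\int_0^\infty\Lambda(\Psi_\beta>c)\,dc .$$

If $\Psi_1(u)>c$, then eventually $\Lambda(\Psi_\beta>c)\ge L(1)-L(u)$. Use (10), and take the supremum over such $u$:

$$\liminf\frac{\Lambda(\Psi_\beta>c)}{g(t)}\ge\Lambda_*(\Psi_1>c).$$

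Fatou's lemma and summation over $k$ complete the proof. □

We now bound $F/D$ and $F/B$ along any sequence of models allowed in Theorem 2. Let

$$\kappa=\mathbb E\big[W(\mu)M(\mu)\,v_*(z(\mu))\big].$$

By passing to subsequences, we may assume that $\delta\kappa$ either tends to infinity or is bounded.

**Case 1: $\delta\kappa\to\infty$.** By (1) and Lemma 2, both $D$ and $B$ are at least $J\kappa$. Theorem 1 gives $F=O(1/\delta)$. So $F/D\to0$ and $F/B\to0$.

**Case 2: $\delta\kappa$ is bounded.** We first show that the sequence is localized. Fix $a\in(0,\eta/4)$, and let $\mathcal I_a$ be the interval $\{a\le W\le1-a\}$. On $\mathcal I_a$, the integrand of $\kappa$ is bounded below by a positive constant depending only on $a$. So $\mathbb P(\mu\in\mathcal I_a)\le K_a/\delta$ for some constant $K_a$.

Since $\mathbb EW\in[\eta,1-\eta]$, both $\{W<a\}$ and $\{W>1-a\}$ eventually have probability at least $\eta/2$. Hence $\mathcal I_a\subset[-c\delta,c\delta]$, where $\bar\Phi(c)=\eta/2$. Its length is therefore at most $K_a/\varphi(c)$. This proves localization at the point $t$ where $W(t)=\frac12$.

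Since $W\le1-\varepsilon$, it follows that $\varepsilon\to0$. The models with parameters $(0,w_0)$ are then also localized at $t$. Denote their quantities by $D^0$ and $B^0$.

A row has no MCAR loss with probability $(1-\varepsilon)^J$, independently of its intensities. So $D_{mnar}\ge(1-\varepsilon)^JD^0$. Lemma 6 and $\pi_{mcar}\ge\alpha$ give

$$D\ge\frac{D_J-o(1)}{1-\alpha}\,g(t),\qquad D_{mcar}\ge\frac{\alpha\,(D_J-o(1))}{1-\alpha}\,g(t).$$

To bound $B$, reveal to the algorithm which entries are MCAR, and count only the errors in two kinds of rows. Rows with no MCAR loss contribute $(1-\varepsilon)^JB^0$. In a row with one MCAR loss and $J-1$ observed entries, the missing value has conditional variance $1+\beta_{J-1}/(J-1)$. Thus

$$B\ge(1-\varepsilon)^JB^0+J\varepsilon\,\mathbb E[W^{J-1}]\Big(1+\frac{\beta_{J-1}}{J-1}\Big).$$

Now $D_{mcar}=J\varepsilon\,\mathbb E[1-M^{J-1}]$. By localization, both $\mathbb E[W^{J-1}]$ and $\mathbb E[1-M^{J-1}]$ equal $\mathbb P(\mu>t)+o(1)$, which is bounded away from 0. Therefore

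$$B\ge\Big(B_J+\frac J{J-1}\cdot\frac{\alpha D_J}{1-\alpha}-o(1)\Big)g(t).$$

Lemma 6 also gives $F\le(F_J+o(1))\,g(t)$. We conclude that

$$\limsup F/D\le(1-\alpha)\gamma_J,\qquad\limsup\,(1+F/B)\le C_J(\alpha).$$

Every algorithm satisfies $\mathrm{MSE}(A_0)-\mathrm{MSE}(A)\le F/D$ and $\mathrm{MSE}(A_0)/\mathrm{MSE}(A)\le1+F/B$. This proves both upper limits.

In the extremal example the missing rate tends to $\frac12$, so Prop. 2 supplies the matching lower limits. □

### 3.4 Proof of Proposition 2

Let $\varepsilon=O(1/\delta)$. We split the rows according to their MCAR losses, which are independent of the intensities.

**Rows with no loss.** An imputable value requires $|\mu|\le\max_j|Z_j|$. Since $0\le r_kh_*'\le1$, the errors of $A_0$ and $A_1$ are then bounded by a constant multiple of $1+\max_j|Z_j|$. Also $\delta g(\mu)\le\varphi(0)$ and $\delta g(\mu)\to\varphi(0)$.

By dominated convergence, the contributions of these rows to $\delta D_{mnar}$, $\delta R(A_1)$ and $\delta R(A_0)$ tend respectively to $\varphi(0)D_J$, $\varphi(0)B_J$ and $\varphi(0)(B_J+F_J)$.

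**Rows with a loss.** These contribute $O(\varepsilon/\delta)$ to $D_{mnar}$. Given the set of losses, both algorithms differ from the row mean by $o(1)$ in $L^2$:

- for $A_0$, the difference is $(1-\beta_k)\bar x$, which is $O(1/\delta)$ in $L^2$;
- for $A_1$, it is $O(\log\delta)$ and vanishes outside an event of probability $O(\delta^{-1}\log\delta)$.

The error of the row mean is at most $2\max_j|Z_j|$. So rows with two or more losses contribute $O(\varepsilon^2)$.

Consider a row with exactly one loss. Outside an event of probability $O(1/\delta)$, its other entries are all observed if $\mu>0$ and all missing if $\mu<0$. When they are all observed, the error of the row mean is a Gaussian contrast of variance $J/(J-1)$, which is independent of $\mu$.

Hence $D_{mcar}=J\varepsilon(\frac12+o(1))$, $\ \delta D_{mnar}\to\varphi(0)D_J$, and

$$R(A_1)=\frac{\varphi(0)B_J}\delta+\frac J{J-1}D_{mcar}+o(1/\delta),\qquad R(A_0)=R(A_1)+\frac{\varphi(0)F_J}\delta+o(1/\delta).\tag{11}$$

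The proportion $\pi_{mcar}$ is continuous in $\varepsilon$ and vanishes at $\varepsilon=0$. For a large enough constant $c$, it eventually exceeds $\alpha$ at $\varepsilon=c/\delta$. So some $\varepsilon\le c/\delta$ gives $\pi_{mcar}=\alpha$. Dividing (11) by $D=D_{mnar}/(1-\alpha)$ concludes the proof. □

### 3.5 Proof of Proposition 3

Fix $S$, $j\notin S$ and $i_0\in S$. Let $\tilde x$ and $\bar Z_S$ be the averages of $\tilde X$ and of the noise over $S$. The regression defining $A_2$ amounts to regressing $\tilde X_j-\tilde x$ on

$$\Xi=\big(1,\ \tilde x/\delta,\ (\tilde X_i-\tilde X_{i_0})_{i\in S\setminus\{i_0\}}\big).$$

Write $\mu=\delta G$. The indicator that the row is nonempty tends to $\mathbb 1_{G>0}$ in probability. Since $D=O(1/\delta)$, the hypothesis gives $\mathbb E[\|\tilde X-X\|^2;\text{ row nonempty}]\to0$. Therefore, in $L^2$,

$$(\tilde X_j-\tilde x,\ \Xi)\,\mathbb 1_{\text{row nonempty}}\ \longrightarrow\ \big(Z_j-\bar Z_S,\ 1,\ G,\ (Z_i-Z_{i_0})_i\big)\,\mathbb 1_{G>0}.$$

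The limiting regressors have a nonsingular Gram matrix and are orthogonal to the limiting response. So all the regression coefficients tend to 0.

A nonempty incomplete row either has an MCAR loss or satisfies $|\mu|\le\max_j|Z_j|$. Hence

$$\mathbb E\big[\|\Xi\|^2;\text{ the observed set is }S\big]=O(1/\delta)=O(D).$$

It follows that $A_2$ differs from the row mean by $o(1)$ in mean square per imputable value. The same holds for $A_0$, and Prop. 2 gives both limits. □

## References

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, **123**, 259–281.

Bertsimas, D., Delarue, A., and Pauphilet, J. (2021). Simple imputation rules for prediction with missing data: contrasting theoretical guarantees with empirical performance. arXiv:2104.03158.

Efron, B. (2011). Tweedie's formula and selection bias. *Journal of the American Statistical Association*, **106**, 1602–1614.

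Etourneau, L., Fancello, L., Wieczorek, S., Varoquaux, N., and Burger, T. (2025). Penalized likelihood optimization for censored missing value imputation in proteomics. *Biostatistics*.

Giai Gianetto, Q., Wieczorek, S., Couté, Y., and Burger, T. (2020). A peptide-level multiple imputation strategy accounting for the different natures of missing values in proteomics data. Preprint.

Hediyeh-Zadeh, S., Webb, A. I., and Davis, M. J. (2023). MsImpute: estimation of missing peptide intensity data in label-free quantitative mass spectrometry. *Molecular & Cellular Proteomics*, **22**(8).

Karlin, S. and Novikoff, A. (1963). Generalized convex inequalities. *Pacific Journal of Mathematics*, **13**, 1251–1279.

Lazar, C., Gatto, L., Ferro, M., Bruley, C., and Burger, T. (2016). Accounting for the multiple natures of missing values in label-free quantitative proteomics data sets to compare imputation strategies. *Journal of Proteome Research*, **15**(4), 1116–1125.

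Le Morvan, M., Josse, J., Moreau, T., Scornet, E., and Varoquaux, G. (2020). NeuMiss networks: differentiable programming for supervised learning with missing values. arXiv:2007.01627.

Lewis, T. and Thompson, J. W. (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. *Journal of Applied Probability*, **18**, 76–90.

Li, M. and Smyth, G. K. (2023). Neither random nor censored: estimating intensity-dependent probabilities for missing values in label-free proteomics. *Bioinformatics*, **39**(5), btad200.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T., and Samworth, R. J. (2024). Estimation beyond missing (completely) at random. arXiv:2410.10704.

Neeman, J. (2014). A multidimensional version of noise stability. *Electronic Communications in Probability*, **19**.

Pickands, J. (1968). Moment convergence of sample extremes. *Annals of Mathematical Statistics*, **39**, 881–889.

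Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Annals of Mathematical Statistics*, **24**, 130–132.

Verchand, K. A., Pensia, A., Haque, S., and Kuditipudi, R. (2026). High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712.
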